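# OFF-CENTRE BRANCHING PARTICLE FILTERS AND THE TIME TO LOSE A PATH IN A TREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branching filters of Kouritzin (2017a) start with $N$ particles and resample only those whose weight, relative to the average, leaves a window $(a_n,b_n)$. We ask how long such a filter keeps the signal, and which window keeps it longest. The signal is a random path in a regular tree, observed in noise above the detection threshold. Particles move by the signal dynamics, and offspring numbers obey a moment condition met by multinomial, residual and stratified schemes. Windows bounded away from $0$ and $\infty$ lose the path after $N^{\theta_0+o(1)}$ steps, for an explicit $\theta_0<1$. No adaptive schedule of complete resampling lasts beyond $N^{1+o(1)}$ steps, and no adaptive window with geometric centre one lasts beyond $N^{2+o(1)}$. In contrast, residual or combined branching with the window $(N^{-\theta_*},b)$ lasts $N^{\theta_*+o(1)}$ steps, and holds $O(N\ln N)$ particles over any horizon $N^\theta$ with $\theta<\theta_*$. The exponent $\theta_*$ is explicit, is the best possible over all windows, and tends to infinity with the signal strength.

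*Key words and phrases.* Particle Filter, Branching Process, Loss of Track, Sequential Decoding.

## 1. INTRODUCTION

A particle filter must discard hypotheses about the signal. When distinct signal paths never meet again, discarding the true one cannot be repaired. The performance of the filter is then measured by the time until this happens.

We study the basic signal of this kind. Fix an integer $K\ge2$ and put $R=\ln K$. Let $X_0$ be the root of the $K$-ary tree, and let $X_{n+1}$ be a uniformly chosen child of $X_n$. The observation $Y_{n+1}$ has one coordinate for each vertex $v$ of depth $n$:

$$Y_{n+1}(v)=\mu1_{\{v=X_n\}}+V_{n+1}(v).\tag{1.1}$$

Here $\mu\neq0$, and the noise variables are i.i.d., independent of $X$, with a strictly positive density $g$. The likelihood factor of $v$ and its cumulant function are

$$\ell_v=\frac{g(Y_{n+1}(v)-\mu)}{g(Y_{n+1}(v))},\qquad \psi(s)=\ln\int g(y-\mu)^sg(y)^{1-s}\,dy .$$

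For this model we always assume that $\psi$ is finite on a neighbourhood of $[0,1]$, as it is for Gaussian and Cauchy noise, and that

$$D:=\psi'(1)>R.\tag{1.2}$$

Arias-Castro et al. (2008) studied detection in this model. For Gaussian noise on the binary tree, $D=R$ is their detection threshold. Real-valued observations are treated in Subsection 4.2.

The **loss time** $T$ of a particle filter is the first $n$ at which no particle is located at $X_n$.

### 1.1. Background.

Kouritzin (2017a) introduced filters in which a particle branches only when its relative weight leaves a window $(a_n,b_n)$. He argued informally that complete resampling can commit the particles to a wrong hypothesis before enough observations have arrived. His residual, combined, dynamic and effective particle filters all use *centred* windows $(1/r_n,r_n)$. That choice was made for particle control, and he left open whether it should be a rule. Limit theorems at fixed times are in Kouritzin (2017b). Related partial resampling rules include the weight windows of particle transport (Booth and Hendricks (1984)) and the methods of Fearnhead and Clifford (2003) and Gandy and Lau (2016).

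Resampling rules are usually compared through variances (Douc et al. (2005)) or resampling rates (Chopin et al. (2022)). Over long horizons, Gerber (2025) shows that a filter of fixed size can make large errors infinitely often. Golowich et al. (2026) give error bounds that are polynomial in the horizon, and a nearly logarithmic worst-case lower bound on the number of particles. We know of no earlier determination of how the window affects the order of $T$.

The closest ideas come from the decoding of tree codes. Jacobs and Berlekamp (1967) proved a power-law limit on sequential search, and Proposition 1 below is a version of their bound. The $M$-algorithm (see Anderson and Mohan (1984)) and the threshold algorithm of Simmons (1990) extend every retained path and delete the poor ones. A window filter does not enumerate children or merge duplicates. Its particles choose children at random, so it can lose a path without ever deleting it.

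Our proofs borrow the fractional moment method of Gallager (1965), the freezing point of polymers on trees (Derrida and Spohn (1988)), and the classical use of Ville's maximal inequality to control likelihood thresholds.

### 1.2. Motivation.

Table 1 shows our results for $K=2$ and standard Gaussian noise.

| $\mu$ | Bootstrap, or any bounded window | Any complete resampling schedule | Any centred window | Off-centre window |
|---|---|---|---|---|
| 3 | 0.916 | at most 1 | at most 2 | 2.77 |
| 4 | 0.955 | at most 1 | at most 2 | 5.28 |
| 6 | 0.980 | at most 1 | at most 2 | 12.49 |

TABLE 1. Exponent of $N$ in the loss time

Take $\mu=4$ and a long horizon $t$. The bootstrap filter needs about $t^{1.05}$ particles, and every centred window needs at least $t^{1/2-o(1)}$. About $t^{0.19}$ suffice once the lower end of the window is moved down, with no other change to the algorithm.

### 1.3. Notation.

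- $|v|$ is the depth of $v$, and $v_j$ is its ancestor at depth $j$.
- $L_k(v)=\prod_{j=k+1}^{|v|}\ell_{v_j}$ and $L=L_0$.
- $q_v=L(v)/\sum_{|u|=n}L(u)$, for $|v|=n$. By Bayes' rule, $q_v=P(X_n=v\mid Y_1,\dots,Y_{n+1})$.
- $T\ge N^{\theta-o(1)}$ means that $P(T\ge N^{\theta-\epsilon})\to1$ as $N\to\infty$, for every $\epsilon>0$. Upper bounds and equalities are read in the same way.
- $c$ is a positive constant, independent of $N$ and $n$, that may change from line to line.

### 1.4. Layout.

Section 2 defines the filters, and Section 3 states their loss times. Section 4 draws consequences for tracking and model selection. The main proofs are in Appendices A to C.

## 2. RESAMPLED AND BRANCHING PARTICLE FILTERS

A **window filter** is the following algorithm, whose steps are ordered as in Kouritzin (2017a). Its random numbers are independent of $(X,Y)$.

**Initialize:** Put $\mathbb N_0=N$ particles $\mathbb X_0^i$ at the root, with weights $\mathbb L_0^i=1$.

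**Repeat:** for steps $n=0,1,2,\dots$

1. *Weight.* Set $\widehat{\mathbb L}_{n+1}^i=\ell_{\mathbb X_n^i}\mathbb L_n^i$ and $\mathbb A_{n+1}=\frac1N\sum_{i=1}^{\mathbb N_n}\widehat{\mathbb L}_{n+1}^i$. The *relative weights* $w^i=\widehat{\mathbb L}_{n+1}^i/\mathbb A_{n+1}$ sum to $N$.
2. *Choose the window.* Select $0\le a_n\le1\le b_n\le\infty$, using $N$, the model, and anything seen so far.
3. *Evolve.* Move the particles independently to uniformly chosen children.
4. *Branch.* If $w^i\in(a_n,b_n)$, particle $i$ keeps the weight $\widehat{\mathbb L}_{n+1}^i$. Otherwise replace it by a random number of copies, $w^i$ on average, each of weight $\mathbb A_{n+1}$. This leaves $\mathbb N_{n+1}$ particles.

A particle is *pruned* if $w^i\le a_n$, whether or not a copy survives. It is *split* if $w^i\ge b_n$. By induction, all particles at one vertex have the same weight. The following condition is part of the definition.

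**Offspring condition.** Given everything before item 4, the number $S$ of copies produced at any one vertex satisfies

$$S\le2N,\qquad Ee^{uS}\le\exp\big((e^u-1)ES\big)\quad\text{for all }u\in\mathbb R.\tag{2.1}$$

In particular $\operatorname{Var}S\le ES$, and no vertex ever holds more than $2N$ particles.

### 2.1. Resampled Filters.

A *complete resampling schedule* chooses at each step between $a_n=b_n=1$ and $(a_n,b_n)=(0,\infty)$. Examples are the bootstrap filter and resampling triggered by the effective sample size.

Multinomial, residual, stratified and combined resampling satisfy (2.1), since $S$ is then a sum of at most $N$ independent Bernoulli variables. We do not claim (2.1) for systematic resampling.

### 2.2. Branching Filters.

*Residual branching* gives particle $i$ exactly $\lfloor w^i\rfloor+1_{\{\mathbb U^i\le w^i-\lfloor w^i\rfloor\}}$ copies, using independent uniforms $\mathbb U^i$. *Combined branching* uses randomly permuted stratified uniforms instead.

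Both satisfy (2.1). Suppose that a vertex holds $j$ particles of relative weight $w$, with fractional part $f$. If $w\ge1$, then $S\le2jw\le2N$. If $w<1$, then $S\le j$, which is at most $2N$ by induction. The Bernoulli part of $S$ has moment generating function $(1+f(e^u-1))^j$ in the residual case. In the combined case the $j$ particles receive a uniformly chosen set of strata, and Maclaurin's inequality gives the same expression as an upper bound.

## 3. LOSS OF THE SIGNAL

### 3.1. The Exponents.

The function $\lambda\psi'(\lambda)-\psi(\lambda)$ increases strictly from $0$ to $D$ on $[0,1]$. By (1.2), it equals $R$ at a unique $\lambda_c\in(0,1)$. Define

$$\Gamma(s)=\begin{cases}\psi(1-s)+s\psi'(\lambda_c),&0\le s\le\lambda_c,\\ \psi(1-s)+\psi(s)+R,&\lambda_c\le s\le1.\end{cases}$$

Writing $\lambda=s\vee\lambda_c$, we have

$$\Gamma(s)=\psi(1-s)+\frac s\lambda\big(R+\psi(\lambda)\big),\qquad\Gamma'(s)=\psi'(\lambda)-\psi'(1-s).\tag{3.1}$$

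Thus $\Gamma$ is strictly convex, with $\Gamma(0)=0$, $\Gamma'(0)<0$ and $\Gamma(1)=R$. Let

$$\theta_0=\text{the zero of }\Gamma\text{ in }(0,1),\qquad \theta_*=\max_{0\le s\le\theta_0}\Big(s-\frac{\Gamma(s)}R\Big).\tag{3.2}$$

Then $\theta_*\ge\theta_0$, with strict inequality exactly when $\Gamma'(\theta_0)>R$.

Convexity of $\psi$ gives $\Gamma(\frac12)\le R+2\psi(\frac12)$. Hence

$$\theta_*\ge\frac{-2\psi(1/2)}R-\frac12\qquad\text{whenever }-2\psi(1/2)\ge R.\tag{3.3}$$

So $\theta_*\to\infty$ as $|\mu|\to\infty$, while $\theta_0$ stays below one.

### 3.2. Bounded and Centred Windows.

**Theorem 1.** *If a window filter has $a_n\ge a$ and $b_n\le b$ at every step, for constants $a>0$ and $b<\infty$, then $T=N^{\theta_0+o(1)}$. If it only has $a_n\ge N^{-\gamma}$ at every step, for some $\gamma\geq0$, then $T\le N^{(1+\gamma)\theta_0+o(1)}$.*

The first claim covers the bootstrap filter and residual and combined branching with any fixed finite $r$. It also covers effective particle branching, where $r_n$ lies between two constants.

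**Theorem 2.** *Every complete resampling schedule has $T\le N^{1+o(1)}$. Every window filter with $(a_n,b_n)=(1/r_n,r_n)$ has $T\le N^{2+o(1)}$, however $r_n\in[1,\infty]$ is chosen in item 2.*

This includes dynamic branching.

### 3.3. Off-Centre Windows.

**Theorem 3.**

*(i) Every window filter has $T\le N^{\theta_*+o(1)}$.*

*(ii) Fix $\gamma>0$ and $1\le b<\infty$. The window $(N^{-\gamma},b)$ gives $T\ge N^{\min(\gamma,\theta_*)-o(1)}$.*

*(iii) With this window and residual or combined branching, for each $\theta<\min(\gamma,\theta_*)$ there is a constant $c$ such that*

$$P\Big(\max_{n\le N^\theta}\mathbb N_n\le cN\ln N\Big)\to1 .$$

Thus any $\gamma\ge\theta_*$ gives $T=N^{\theta_*+o(1)}$, and no adaptive window has a larger exponent.

**Remark 1.** *The informal reason is as follows. With a bounded window, the true vertex holds about $Nq_{X_n}$ particles. It is lost as soon as $q_{X_n}$ falls below $1/N$. Without pruning it holds about*

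$$N\max_{j\le n}q_{X_j}K^{j-n}$$

*particles, because copies made earlier are thinned only by their own random moves. The observations must then mislead for about $\ln N/R$ consecutive steps. Wrong particles lose weight exponentially fast, so even a polynomially small threshold removes them within $O(\ln N)$ steps.*

**Remark 2.** *The lower bounds and the population bound are proved in Appendix B. The upper bounds are proved in Appendix C.*

## 4. COMPARISON OF TRACKING AND MODEL SELECTION

### 4.1. Filter Error and Bayes Factor.

For $|v|=n$, let $p_v$ be the share of the total weight held at $v$ after item 1 of step $n$. Set $p_v=0$ if the population has died out. Then

$$\mathrm{err}_n=\sum_{|v|=n}(q_v-p_v)^+$$

is the total variation error of the filter. Also, $\mathbb A_{n+1}$ is its estimate of the Bayes factor of (1.1) against pure noise.

**Corollary 1.** *Consider either a bounded window as in Theorem 1, with $\theta=\theta_0$, or the window of Theorem 3(ii) with $\gamma\ge\theta_*$ and $\theta=\theta_*$. Let $\epsilon>0$ and $n=n(N)\to\infty$. The following limits hold in probability.*

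*(i) If $n\le N^{\theta-\epsilon}$, then $\mathrm{err}_n\to0$ and $n^{-1}\ln\mathbb A_{n+1}\to D-R>0$.*

*(ii) If $n\ge N^{\theta+\epsilon}$, then $\mathrm{err}_n\to1$ and $n^{-1}\ln^+\mathbb A_{n+1}\to0$.*

The proof is in Subsections B.4 and C.4.

### 4.2. Real-Valued Observations.

The separation between centred and off-centre windows does not need observations of growing dimension. Replace (1.1) by

$$Y_{n+1}=h(X_n)+V_{n+1}\in\mathbb R,\qquad \ell_v=\frac{g(Y_{n+1}-h(v))}{g(Y_{n+1})},$$

where $g$ is a Gaussian or Cauchy density. The sensor values $h(v)$ are i.i.d. uniform on $[0,1]$ and independent of $(X,V)$. The filter learns $h(v)$ at step $|v|$, and probabilities average over $h$. Put

$$R_0=-\ln\int\Big(\int_0^1\sqrt{g(y-z)}\,dz\Big)^2dy .$$

This tends to infinity as the scale of $g$ tends to zero.

**Theorem 4.** *In this model, suppose that $R_0>R$. Then Theorem 2 holds, and Theorem 3(ii) and (iii) hold with $R_0/R-\frac12$ in place of $\theta_*$.*

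The proof is in Subsection C.5.

### 4.3. Gaussian Noise and Other Search Methods.

In (1.1) with standard Gaussian noise, $D=\mu^2/2$ and $\psi(s)=-Ds(1-s)$. Put $\kappa=R/D$, so that $\lambda_c=\sqrt\kappa$. For $\kappa\le\frac13$ the maximum in (3.2) is at $s=\frac12+\frac\kappa4$, and

$$\theta_0=\frac{1+\sqrt{1-2\kappa}}2,\qquad\theta_*=\frac{(2-\kappa)^2}{8\kappa}.$$

These formulas give Table 1.

For Gaussian noise, $\theta_*$ is also within a factor of two of the limit for all breadth-first searches. Such a search holds at most $N$ vertices of each depth $n$, all children of vertices held at depth $n-1$. It chooses them using $Y_1,\dots,Y_{n+1}$ and independent random numbers.

**Proposition 1.** *For standard Gaussian noise put $\rho=1/\kappa-1$. Every such search has $T\le N^{\rho+o(1)}$. Moreover, $\theta_*\ge\rho/2$.*

*Proof.* The first claim is the usual sphere-packing argument. Condition on the past, including the current signal vertex, and call the present time $0$. Let $m=\lceil(1+\epsilon)\ln N/(R-D\kappa^2)\rceil$. Let $P_z$ be the law under which the shift at depths $1,\dots,m$ is $z\mu$.

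Under $P_0$ the search is independent of $X_m$, so it holds $X_m$ with probability at most $NK^{-m}$. Under $P_\kappa$,

$$\ln\frac{dP_\kappa}{dP_0}=mD\kappa^2+O_P(\sqrt m),\qquad \ln\frac{dP_\kappa}{dP_1}=mD(1-\kappa)^2+O_P(\sqrt m).$$

By the first relation, $P_\kappa(X_m\text{ is held})\to0$. By the second, $P_1(X_m\text{ is not held})\ge N^{-(1+\epsilon)\rho-o(1)}$, uniformly in the past. Repeating this over successive blocks proves the first claim.

If $\kappa\le\frac12$, then (3.3) reads $\theta_*\ge\rho/2$. If $\kappa>\frac12$, then $\theta_*\ge\theta_0=2(1-\sqrt\kappa)\ge\rho/2$. ∎

## 5. CONCLUSIONS

For the tree signal (1.1), we have shown the following.

1. All bounded windows have the same loss exponent as the bootstrap filter.
2. Geometric centre one caps the exponent at two, however strong the signal.
3. A fixed upper threshold and a polynomially small lower threshold attain the best exponent of any window filter, at a logarithmic cost in particles.

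We have not shown that the caps in Theorem 2 are sharp. We make no claim for signals whose paths can merge.

## APPENDIX A: PRELIMINARY ESTIMATES

### A.1. The Signal.

Let $\mathcal E=\sigma(X,Y)$. Let $\mathcal H_n$ be generated by $X_0,\dots,X_n$, by $Y_1,\dots,Y_{n+1}$, and by the algorithm up to and including item 2 of step $n$.

Given $X$, the likelihood factors at different depths are independent. For $v\ne X_n$ of depth $n$, the variable $\Lambda=\ln(\ell_{X_n}/\ell_v)$ has a fixed law. Its cumulant function is $\chi(u):=\ln Ee^{-u\Lambda}=\psi(u)+\psi(1-u)$. Therefore

$$\chi\text{ is finite near }0,\qquad Ee^{-\Lambda}=1,\qquad J:=E\Lambda>R.\tag{A.1}$$

For $k<n$, let $\mathcal V_{k,n}$ be the set of vertices of depth $n$ with $v_k=X_k$ and $v_{k+1}\ne X_{k+1}$. Put

$$Z_{k,n}=\sum_{v\in\mathcal V_{k,n}}\frac{L_k(v)}{L_k(X_n)},\qquad\text{so that}\qquad\frac1{q_{X_n}}=1+\sum_{k<n}Z_{k,n}.$$

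**Lemma 1.** *For $0<s\le1$, we have $E[Z_{k,n}^s\mid\mathcal H_k]\le e^{(n-k)\Gamma(s)}$.*

*Proof.* Put $m=n-k$ and $\lambda=s\vee\lambda_c$, and condition also on $X$. The numerators are independent of the denominator, and $EL_k(X_n)^{-s}=e^{m\psi(1-s)}$. Subadditivity of $x^\lambda$ and Jensen's inequality give

$$E\Big(\sum_vL_k(v)\Big)^s\le\Big(E\sum_vL_k(v)^\lambda\Big)^{s/\lambda}\le e^{m(R+\psi(\lambda))s/\lambda}.$$

Now use (3.1). ∎

### A.2. The Particles.

For $|v|=n$, let $C_v$ be the number of particles at $v$, and let $U_v=N\mathbb A_{n+1}p_v$ be their total weight after item 1. Each has relative weight $Np_v/C_v$. Given $\mathcal H_n\vee\mathcal E$, the count $C_{v'}$ at a child $v'$ therefore has mean

$$\bar C_v=\begin{cases}C_v/K,&\text{if }Np_v/C_v\in(a_n,b_n),\\ Np_v/K,&\text{otherwise.}\end{cases}\tag{A.2}$$

Put $\eta_{v'}=C_{v'}/\bar C_v$. If $C_v=0$, set $\bar C_v=0$ and $\eta_{v'}=1$. In every case $U_{v'}=U_v\ell_{v'}\eta_{v'}/K$. With $\xi_k(v)=\prod_{j=k+1}^n\eta_{v_j}$, we obtain

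$$U_v=U_{v_k}K^{k-n}L_k(v)\xi_k(v),\qquad E[\xi_k(v)\mid\mathcal H_k\vee\mathcal E]=1.\tag{A.3}$$

**Lemma 2.** *Let $v'$ be a child of $v$ and suppose that $C_v>0$. Conditionally on $\mathcal H_{|v|}\vee\mathcal E$:*

*(a) $\operatorname{Var}\eta_{v'}\le K/C_v+1/\bar C_v$.*

*(b) For $\delta>0$, $P(\eta_{v'}<e^{-\delta})\le2\exp(-c\min(C_v,\bar C_v))$, where $c$ depends only on $\delta$ and $K$.*

*(c) If $C_v>z>0$, then $E[\eta_{v'}^{-1};\,C_{v'}>z]\le(1+3K/z)(1+1/z)$.*

*Proof.* The number $B$ of particles that move to $v'$ is binomial with parameters $C_v$ and $1/K$. Given the moves, $S=C_{v'}$ has mean $\bar S=\bar C_vKB/C_v$. It satisfies (2.1), trivially so if no branching occurs. Conditioning on the moves gives (a).

When $B\ge1$, we have $\eta_{v'}=(KB/C_v)(S/\bar S)$. Applying Chernoff's bound to each factor at level $e^{-\delta/2}$ gives (b).

For (c), we first show that

$$E[\bar S/S;\,S>z\mid\text{moves}]\le1+1/z.$$

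This is clear if $\bar S\le z$. Otherwise put $x=S/\bar S$ and write $1/x=(2-x)+(x-1)^2/x$. The first term is positive on $\{S\le z\}$, so it contributes at most $E(2-x)=1$. The second contributes at most $(\bar S/z)E(x-1)^2\le1/z$.

Next, for $j\ge1$,

$$\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}.$$

The binomial law satisfies $E\frac1{B+1}\le K/C_v$ and $E\frac1{(B+1)(B+2)}\le(K/C_v)^2$. Hence $E[C_v/(KB);\,B\ge1]\le1+3K/C_v$, and (c) follows. ∎

## APPENDIX B: PROOFS OF THE LOWER BOUNDS

Throughout this appendix $b_n\le b$. Choose $s\in(0,1)$ and $\beta\ge0$ with $\Gamma(s)+\beta R<0$. By (3.2), we can make $s$ arbitrarily close to $\theta_0$, or alternatively make $s+\beta$ arbitrarily close to $\theta_*$. Take any $\delta>0$ so small that

$$\Sigma:=\sum_{m\ge1}\exp\big\{m\big(\Gamma(s)+s\delta+\beta(R+\delta)\big)\big\}<\infty .$$

### B.1. Misleading Observations.

Let $O_n=1/p_{X_n}$ and $G_n=\{\eta_{X_j}\ge e^{-\delta}\text{ for }1\le j\le n\}$. On $G_n$ the vertex $X_n$ is occupied, and (A.3) gives

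$$O_n-1\le\sum_{k<n}e^{\delta(n-k)}\widetilde Z_{k,n},\qquad \widetilde Z_{k,n}:=\sum_{v\in\mathcal V_{k,n}}\frac{L_k(v)\xi_k(v)}{L_k(X_n)}.\tag{B.1}$$

Since $E[\widetilde Z_{k,n}\mid\mathcal H_k\vee\mathcal E]=Z_{k,n}$, Jensen's inequality shows that Lemma 1 also holds for $\widetilde Z_{k,n}$. Thus $E[(O_n-1)^s;\,G_n]\le\Sigma$, and

$$P(G_n,\ O_n\ge x)\le cx^{-s}.\tag{B.2}$$

A sustained period of low weight is less likely. Define

$$F_n(x)=G_n\cap\big\{O_j\ge xe^{-(R+\delta)(n-j)}\text{ for all }0\le j\le n\big\}.$$

**Lemma 3.** *With $x_0=2(1+\Sigma)^{1/s}$, we have $P(F_n(x))\le(x_0/x)^{s+\beta}$ for all $n\ge0$ and $x>0$.*

*Proof.* The claim is trivial for $x\le x_0$. It holds for $n=0$ because $O_0=1$. Suppose that it holds for all $k<n$. Probabilities are at most one, so also $P(F_k(y))\le(x_0/y)^\beta$ for all $y>0$.

Let $x>x_0$. On $F_n(x)$ we have $O_n-1\ge x/2$. Moreover, $F_n(x)$ is contained in $F_k(xe^{-(R+\delta)(n-k)})$, which belongs to $\mathcal H_k$. By (B.1),

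$$1_{F_n(x)}\le\Big(\frac2x\Big)^s\sum_{k<n}e^{s\delta(n-k)}\,\widetilde Z_{k,n}^{\,s}\,1_{F_k(xe^{-(R+\delta)(n-k)})}.$$

Conditioning the $k$th term on $\mathcal H_k$ gives

$$P(F_n(x))\le(2/x)^s(x_0/x)^\beta\,\Sigma\le(x_0/x)^{s+\beta}.\qquad∎$$

**Lemma 4.** *If $a_n\le a<1$ at every step, then the probability that particles at $X_n$ are pruned at some step $n\le t$ is at most $ta$.*

*Proof.* Put $M_n=\mathbb A_{n+1}/\prod_{j=0}^n\ell_{X_j}$. Branching preserves total weight in conditional mean. By (A.1), $E[\ell_v/\ell_{X_{n+1}}\mid X]=1$ for every $v$ of depth $n+1$. Hence $M$ is a nonnegative $(\mathcal H_n)$-martingale, with $M_0=1$.

Nothing is pruned at step $0$, and all particles at time $1$ have weight $\mathbb A_1$. Consider a particle at $X_n$. Let $k<n$ be the last step at which its line branched, with $k=0$ if there was none. Its relative weight is

$$\mathbb A_{k+1}L_k(X_n)/\mathbb A_{n+1}=M_k/M_n.$$

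Pruning by step $t$ therefore requires $\sup_{j\ge k}M_j\ge M_k/a>0$ for some $k<t$. For each $k$ this has probability at most $a$, by Ville's inequality. ∎

### B.2. Lower Bounds in Theorems 1 and 3.

Fix $\epsilon\in(0,1)$. Let $\tau$ be the first $n$ such that

$$\bar C_{X_n}<e^\delta N^\epsilon\qquad\text{or}\qquad\eta_{X_{n+1}}<e^{-\delta}.$$

For $n\le\tau$, the event $G_n$ holds and $C_{X_n}\ge N^\epsilon$. In particular $T>\tau$. By Lemma 2(b), the probability that $\tau=n$ without the first alternative is at most $2e^{-cN^\epsilon}$.

Suppose that $\tau=n$ with the first alternative. From (A.2) and $b_j\le b$,

$$\bar C_v\ge\frac{Np_v}{bK}\quad\text{for every }v.\tag{B.3}$$

Hence $O_n\ge x_N:=e^{-\delta}N^{1-\epsilon}/(bK)$. By (B.2),

$$P(\tau\le t)\le(t+1)\big(2e^{-cN^\epsilon}+cN^{-(1-\epsilon)s}\big).\tag{B.4}$$

Letting $s\uparrow\theta_0$ and $\epsilon\downarrow0$ proves the lower bound in Theorem 1.

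Now let $a_j=N^{-\gamma}$, and suppose also that no particle on the true path is pruned up to step $n$. For $1\le j\le n$, (A.2) then gives

$$\bar C_{X_j}\ge C_{X_j}/K\ge e^{-(R+\delta)}\bar C_{X_{j-1}}.$$

Together with (B.3), this yields

$$e^\delta N^\epsilon>\bar C_{X_n}\ge e^{-(R+\delta)(n-j)}\frac N{bKO_j}\qquad(0\le j\le n).$$

So $F_n(x_N)$ occurs. Lemmas 3 and 4 give

$$P(\tau\le t)\le(t+1)\big(2e^{-cN^\epsilon}+cN^{-(1-\epsilon)(s+\beta)}+N^{-\gamma}\big).\tag{B.5}$$

Letting $s+\beta\uparrow\theta_*$ and $\epsilon\downarrow0$ proves Theorem 3(ii). ∎

### B.3. Proof of Theorem 3(iii).

Put $a=N^{-\gamma}$ and $t=\lfloor N^\theta\rfloor$. Choose $s,\beta,\epsilon$ so that the right side of (B.5) tends to zero. Since $\chi'(0)=-J<-R$, we can take $u>0$ and $\delta$ so small that

$$-R\le\chi(u)<-u(R+\delta).$$

Let $G$ be the event that $\tau>t$ and that no particle on the true path is pruned by step $t$. Then $P(G)\to1$.

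Call a particle *new* at time $k+1$ if branching produced it at step $k$. Call all particles at time $1$ new as well. A particle that is new at time $k+1$ has weight $\mathbb A_{k+1}$, and the expected number of such particles is at most $N$. Attach to each an independent uniform descending path, which it follows until it branches.

Let $v$ be the vertex of this path at depth $k+m\le t$. If the particle does not branch at steps $k+1,\dots,k+m$, then

$$\mathbb A_{k+1}L_k(v)>a\,\mathbb A_{k+m+1}.$$

On $G$ we have $p_{X_k}\ge a/N$, and (A.3) gives

$$\mathbb A_{k+m+1}\ge\mathbb A_{k+1}\,p_{X_k}\,e^{-(R+\delta)m}L_k(X_{k+m}).$$

On $G$, such a particle must therefore satisfy

$$e^{(R+\delta)m}\frac{L_k(v)}{L_k(X_{k+m})}>\frac{a^2}N.\tag{B.6}$$

Condition on $\mathcal H_k$ and on the particles at time $k+1$. The attached path agrees with $X$ at exactly $i$ of the depths $k+1,\dots,k+m$ with probability at most $K^{1-i}$. So the likelihood ratio in (B.6) has $u$th moment at most

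$$\sum_{i=0}^mK^{1-i}e^{(m-i)\chi(u)}\le K(m+1)e^{m\chi(u)}.$$

Take $m=\lceil c_1\ln N\rceil$ with $c_1$ large. By Markov's inequality, (B.6) then has conditional probability at most $N^{-2-\theta}$ for large $N$. Sum over all new particles. With probability tending to one, each particle present at a time $1\le n\le t$ was new at one of the times $n-m+1,\dots,n$.

At any step, splitting creates at most $\sum_{w^i\ge1}\lceil w^i\rceil\le2N$ particles. While $\mathbb N_n\le3mN$, pruning leaves more than $N$ copies with conditional probability at most $3ma$. Since $3mat\to0$, induction on $n$ gives $\max_{n\le t}\mathbb N_n\le3mN$ with probability tending to one. ∎

### B.4. Proof of Corollary 1(i).

By (B.4) or (B.5), we may choose the parameters so that $P(\tau>n)\to1$, for every sufficiently small $\delta$. By (B.2), $O_j$ is then bounded in probability along any sequence $j\le n$.

Fix $m$ and put $k=n-m$. Outside the subtree of $X_k$, the $q$-mass is at most $\sum_{j<k}Z_{j,n}$. On $G_n$, the $p$-mass there is at most $\sum_{j<k}e^{\delta(n-j)}\widetilde Z_{j,n}$. The $s$th moments of both sums tend to zero as $m\to\infty$, uniformly in $N$.

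Inside the subtree, $p_v/q_v$ is proportional to $\xi_k(v)$. It therefore suffices to show that $\eta_v\to1$ in probability for each descendant $v$ of $X_k$ within $m$ levels. We show by induction on the level that this holds and that $C_v\to\infty$ in probability.

The induction starts from $C_{X_k}\to\infty$, which holds because $\tau>n$. Suppose that the claims hold down to depth $j<n$. For $v$ at that depth,

$$p_v=\frac{L_k(v)\,\xi_k(v)}{O_j\,L_k(X_j)\,\xi_k(X_j)},$$

so $1/p_v$ is bounded in probability. Then $\bar C_v\to\infty$ by (B.3), and Lemma 2(a) completes the induction. Thus $\mathrm{err}_n\to0$.

Finally, (A.3) gives

$$\mathbb A_{n+1}=O_n\,\ell_{X_0}K^{-n}L(X_n)\,\xi_0(X_n).$$

The last factor has mean one and is at least $e^{-\delta n}$ on $G_n$. Since $\delta$ is arbitrary, the law of large numbers gives $n^{-1}\ln\mathbb A_{n+1}\to D-R$. ∎

## APPENDIX C: PROOFS OF THE UPPER BOUNDS

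### C.1. Reduction to One Block.

Condition on $\mathcal H_{t_0}$, where $T>t_0$. Relabel $t_0$ as time $0$ and $X_{t_0}$ as the root. The quantities $L$, $q$, $Z$ and $\xi=\xi_0$ now refer to this subtree. For a block length $m=O(\ln N)$, put

$$\Pi=P(T\le m+1).$$

All estimates below are uniform in the conditioning. Suppose that $\Pi\ge N^{-\theta-O(\epsilon)}$ for every small $\epsilon>0$ and large $N$. Then the filter survives $j$ blocks with probability at most $(1-N^{-\theta-O(\epsilon)})^j$, so $T\le N^{\theta+o(1)}$.

Call $v$ *abandoned* if none of its children is occupied at time $|v|+1$. The algorithm sees $X$ only through $Y$. Bayes' rule therefore gives

$$\Pi\ge E\sum_{|v|=j}q_v1_{\{v\text{ abandoned}\}}\qquad(j\le m).\tag{C.1}$$

Let $z=\epsilon\ln N$ and $H=\{C_{X_j}>z\text{ for }0\le j\le m\}$. At the first $j$ with $C_{X_j}\le z$, all these particles miss $X_{j+1}$ with probability at least $2^{-z}\ge N^{-\epsilon}$. Hence

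$$P(H^c)\le N^\epsilon\,\Pi.\tag{C.2}$$

Let $I_j=\{\xi(X_i)\ge N^{-\epsilon}\text{ for all }i\le j\}$. Iterating Lemma 2(c) gives, for $j\le m$,

$$E\big[\xi(X_j)^{-1};\ C_{X_i}>z\text{ for all }i\le j\mid\mathcal E\big]\le e^{(3K+1)m/z}=O(1).$$

Markov's inequality and a union bound now yield

$$P(H\setminus I_m\mid\mathcal E)=o(1),\quad\text{uniformly.}\tag{C.3}$$

For $|v|=j$ put $\Delta(v)=\ln(L(X_j)/L(v))$. On $I_j$ we have $p_v\le U_v/U_{X_j}\le N^\epsilon e^{-\Delta(v)}\xi(v)$. Thus

$$E[p_v1_{I_j}\mid\mathcal E]\le N^\epsilon e^{-\Delta(v)}.\tag{C.4}$$

Given $\mathcal H_j\vee\mathcal E$, the vertex $v$ fails to be abandoned with probability at most $K\bar C_v$. We bound this in two ways.

First, (A.2) gives $K\bar C_v\le Np_v/a_j$ when $a_j>0$. For $|v|=j\le m$ it follows that

$$P(I_m,\ a_j\ge N^{-\gamma},\ v\text{ not abandoned}\mid\mathcal E)\le N^{1+\gamma+\epsilon}e^{-\Delta(v)}.\tag{C.5}$$

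Second, every window has $K\bar C_v\le C_v+Np_v$. For $|v|=m$, put $f_j=E[C_{v_j}1_{I_j}\mid\mathcal E]$. Then $f_0\le2N$ and

$$Kf_{j+1}\le f_j+N^{1+\epsilon}e^{-\Delta(v_j)}.$$

Iterating, and using $\Delta(v_0)=0$, we get

$$P(I_m,\ v\text{ not abandoned}\mid\mathcal E)\le3N^{1+\epsilon}\sum_{j=0}^mK^{j-m}e^{-\Delta(v_j)}.\tag{C.6}$$

### C.2. Upper Bounds in Theorems 1 and 3.

The next lemma bounds from below the posterior mass of paths that fall behind the signal at a given rate.

**Lemma 5.** *Let $s\in(0,1)$ satisfy $\sigma:=\Gamma'(s)>0$, and let $\delta>0$. Let $\mathcal W$ be the set of vertices $v$ of depth $m$ such that $\Delta(v_j)\ge\sigma j-2\delta m$ for all $j\le m$. Then, for large $m$,*

$$E\sum_{v\in\mathcal W}q_v\ge\tfrac14\exp\big\{-m\big(s\sigma-\Gamma(s)+5\delta\big)\big\}.$$

*Proof.* Put $\lambda=s\vee\lambda_c$, $x_1=\psi'(\lambda)$ and $x_2=\psi'(1-s)$, so that $\sigma=x_1-x_2$. Condition on $X$ and fix $v\in\mathcal V_{0,m}$. Let $\Omega_v$ be the event that both

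$$|\ln L(X_j)-jx_1|\le\delta m,\qquad|\ln L(v_j)-jx_2|\le\delta m\qquad(j\le m),\tag{C.7}$$

and

$$\sum_{|u|=m}L(u)\le e^{m(x_1+2\delta)}.\tag{C.8}$$

On $\Omega_v$ we have $v\in\mathcal W$ and $q_v\ge e^{m(x_2-x_1-3\delta)}$.

Define $\widetilde P$ by changing the observation laws along the two paths. Relative to pure noise, use the density $\ell^\lambda e^{-\psi(\lambda)}$ at $X_1,\dots,X_m$, and the density $\ell^{1-s}e^{-\psi(1-s)}$ at $v_1,\dots,v_m$. By the law of large numbers, (C.7) has $\widetilde P$-probability tending to one.

Fix values along the two paths that satisfy (C.7). Group the vertices $u$ by their last ancestor on either path. Since $x_2<x_1$ and $R+\psi(\lambda_c)=\lambda_c\psi'(\lambda_c)\le\lambda_cx_1$, the conditional mean of $\sum_uL(u)^{\lambda_c}$ is at most

$$2\sum_{j=0}^me^{\lambda_c(jx_1+\delta m)+(m-j)(R+\psi(\lambda_c))}\le2(m+1)e^{\lambda_cm(x_1+\delta)}.$$

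Subadditivity and Markov's inequality show that (C.8) fails with conditional probability $o(1)$. So $\widetilde P(\Omega_v)\ge\frac12$ for large $m$.

On $\Omega_v$,

$$\frac{dP}{d\widetilde P}\ge\exp\big\{m\big((1-\lambda)x_1+\psi(\lambda)-(1-s)x_2+\psi(1-s)-2\delta\big)\big\}.$$

There are at least $K^m/2$ choices of $v$. Hence

$$E\sum_{v\in\mathcal W}q_v\ge\tfrac14\exp\big\{m\big([R+\psi(\lambda)-\lambda x_1]+sx_2+\psi(1-s)-5\delta\big)\big\}.$$

Either $\lambda=s$ or the square bracket vanishes, so the bracket may be multiplied by $s/\lambda$. By (3.1), the exponent then equals $m(\Gamma(s)-s\sigma-5\delta)$. ∎

We apply the lemma in two cases.

*Case A: $a_n\ge N^{-\gamma}$ at every step.* Take $s=\theta_0$. Then $\sigma>0$ and $s-\Gamma(s)/\sigma=\theta_0$.

*Case B: arbitrary windows.* Take $s$ to be the maximiser in (3.2), and put $\gamma=0$ in what follows. Either $\sigma=R$, or $s=\theta_0$ and $0<\sigma\le R$. In both situations $s-\Gamma(s)/\sigma=\theta_*$.

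Let $m=\lceil(1+\gamma+3\epsilon)\ln N/\sigma\rceil$. Take $\delta$ so small that $5\delta m\le\epsilon\ln N$ for large $N$. We claim that, uniformly over $v\in\mathcal W$,

$$P(I_m,\ v\text{ not abandoned}\mid\mathcal E)=o(1).$$

In Case A, (C.5) bounds this probability by $N^{-\epsilon}$. In Case B, since $\sigma\le R$, each term of the sum in (C.6) is at most $e^{-\sigma m+2\delta m}\le N^{-1-2\epsilon}$. The bound is then $3(m+1)N^{-\epsilon}$.

Combining the claim with (C.3) gives, for $v\in\mathcal W$,

$$1-o(1)\le P(v\text{ abandoned}\mid\mathcal E)+P(H^c\mid\mathcal E).$$

Multiply by $q_v$, sum over $\mathcal W$, and take expectations. By (C.1), (C.2) and Lemma 5,

$$(1+N^\epsilon)\,\Pi\ge(1-o(1))\,E\sum_{v\in\mathcal W}q_v\ge cN^{-\epsilon-(1+\gamma+3\epsilon)(s-\Gamma(s)/\sigma)}.$$

Case B proves Theorem 3(i). Case A proves the second claim of Theorem 1. A constant $a>0$ exceeds $N^{-\gamma}$ for every $\gamma>0$ and large $N$, so the upper bound in its first claim follows too. ∎

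### C.3. Proof of Theorem 2.

Both kinds of filter have the following property:

$$\text{at every step, either }a_n\ge N^{-\gamma}\text{ or }b_n>N.\tag{C.9}$$

Here $\gamma=0$ for complete resampling schedules, and $\gamma=1$ for centred windows. We show that (C.9) implies $T\le N^{1+\gamma+o(1)}$. Put

$$d=\lceil(1+\gamma+3\epsilon)\ln N/J\rceil,\qquad m=d+\lceil2\ln N/R\rceil .$$

Relative weights never exceed $N$. So nothing is split at a step with $b_j>N$, and $\bar C_v\le C_v/K$ at such a step. Therefore

$$E[C_{X_m};\ b_j>N\text{ for all }d\le j<m]\le2NK^{d-m}\le2/N.$$

Apart from an event of probability $o(1)$, the event $H$ thus forces $a_j\ge N^{-\gamma}$ for some $j\in[d,m)$.

Let $v^j$ be the first vertex of $\mathcal V_{j-d,j}$ in a fixed ordering of the tree. Then $\Delta(v^j)$ is a sum of $d$ independent copies of $\Lambda$. Let $\Omega\in\mathcal E$ be the event that

$$|\Delta(v^j)-dJ|\le\epsilon\ln N\quad\text{and}\quad q_{X_j}\ge N^{-\epsilon}\qquad\text{for all }j\in[d,m).$$

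For each $j$, the first condition fails with probability $O(N^{-c})$, by Chernoff's bound. So does the second, by Lemma 1 with any $s$ such that $\Gamma(s)<0$. Hence $P(\Omega)\to1$.

On $\Omega$, the right side of (C.5) for $v^j$ is at most $N^{-\epsilon}$. Using (C.3) and a union bound over $j$, we get

$$1-o(1)\le P(H^c)+\sum_{j=d}^{m-1}P(\Omega,\ v^j\text{ abandoned}).$$

Also on $\Omega$,

$$q_{v^j}=q_{X_j}e^{-\Delta(v^j)}\ge e^{-J}N^{-1-\gamma-5\epsilon}.$$

By (C.1) and (C.2),

$$1-o(1)\le\big(N^\epsilon+me^JN^{1+\gamma+5\epsilon}\big)\,\Pi,$$

which is the required bound. ∎

### C.4. Proof of Corollary 1(ii).

Put $t=\lceil N^{\theta+\epsilon/2}\rceil$, so that $P(T\le t)\to1$ and $t=o(n)$. On $\{T\le t\}$, no particle at time $n$ lies in the subtree of $X_t$. The $q$-mass outside that subtree is at most $\sum_{k<t}Z_{k,n}$, which tends to zero in probability by Lemma 1. So $\mathrm{err}_n\to1$.

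On the same event, all later particles meet only pure noise. Thus $E[\mathbb A_{n+1}\mid\mathcal H_t]=\mathbb A_{t+1}$ there. Moreover $\mathbb A_{t+1}=M_t\prod_{j\le t}\ell_{X_j}$, where $M$ is the mean-one martingale from the proof of Lemma 4. Hence $\ln^+\mathbb A_{n+1}=O_P(t)=o_P(n)$. ∎

### C.5. Proof of Theorem 4.

Regard the values $h(v)$, $|v|=n$, as part of the observation $Y_{n+1}$. Subsections A.2, B.1 to B.3, C.1 and C.3 use only the following facts about the observations:

- Bayes' formula for $q$;
- independence of different depths, given $X$;
- the properties (A.1) of the common law of $\Lambda$;
- Lemma 1 for the chosen $s$, with $\Gamma(s)<0$.

The first two still hold. The variable $\Lambda$ has all exponential moments, since $h$ is bounded and $g$ is Gaussian or Cauchy. Direct integration gives $Ee^{-\Lambda}=1$ and $Ee^{-\Lambda/2}=e^{-R_0}$. By Jensen's inequality $J\ge2R_0>R$, so (A.1) holds.

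Subadditivity of the square root gives

$$E[Z_{k,n}^{1/2}\mid\mathcal H_k]\le e^{(n-k)(R-R_0)}.$$

This is Lemma 1 at $s=\frac12$, with $R-R_0<0$ in place of $\Gamma(\frac12)$. The arguments therefore apply with any $0\le\beta<R_0/R-1$, and $s+\beta$ can be taken arbitrarily close to $R_0/R-\frac12$. ∎
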